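\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\smcp}{\textsc{Sub-MCP}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}

\title{A Dichotomy for Submodular Matroid-Constrained Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract:}
In submodular matroid-constrained partitioning, one minimizes the sum of a non-negative submodular function over the parts of a partition that must separate some basis of a rank-$k$ matroid on $n$ elements. Fixed terminals are known to allow a $2$-approximation, while the known ratio for general matroids is $k-1$. We show how the approximability depends on the matroid when the function is given by a value oracle. Every minor-closed class of matroids falls into one of two cases. If its members with three disjoint bases have bounded rank, then there is a constant-factor approximation. Otherwise, the best ratio of a randomized polynomial-time algorithm is $\Theta(\sqrt{n/\log n})$. In particular, choosing each terminal from its own pair of candidates allows a constant factor, while choosing it from a triple gives the worst ratio possible, up to a constant. We also give a single deterministic algorithm whose ratio, for every individual matroid, is within a factor $O(\log n)$ of the best ratio achievable for that matroid with polynomially many queries.

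\medskip
\textbf{Keywords:} Approximation algorithms, Matroid constraints, Oracle lower bounds, Submodular partitioning
\end{quote}

\section{Introduction}

There are two classical ways to ask for a cheap partition of a graph into $k$ parts. In \emph{Multiway Cut}, $k$ given terminals must be separated~\cite{DJPSY}. In \emph{$k$-Cut}, any $k$ non-empty parts will do~\cite{SV}. Both problems have $2$-approximations.

The two problems behave very differently once the cut function is replaced by an arbitrary non-negative submodular function. With fixed terminals, Chekuri and Ene~\cite{CE} obtained a $2$-approximation from the Lov\'asz extension, and this is optimal in the value oracle model~\cite{EVW}. Without terminals, greedy splitting gives a $(k-1)$-approximation~\cite{ZNI}. A constant factor is then impossible under the Exponential Time Hypothesis~\cite{CL}, and the principal partition sequence does not directly improve on $O(k)$~\cite{CW}.

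B\'erczi, Chandrasekaran, Kir\'aly and Szabo~\cite{BCKS} placed both settings in one model, in which the terminals may form any basis of a given matroid. This extends earlier work on choosing terminals from candidate sets in graphs~\cite{BKS,CGN}. They proved that greedy splitting remains a $(k-1)$-approximation, and obtained constant factors for symmetric and for monotone functions. For general functions we know of no better published ratio. The model thus contains a $2$-approximable problem and a problem with no constant-factor approximation, and it is natural to ask which property of the matroid separates them. We answer this question.

\subsection{Results}

The problem is the following.

\begin{center}
\fbox{\parbox{0.94\linewidth}{\smcp\\
\textbf{Input:} A submodular function $f\colon 2^V\to\mathbb{R}_+$ with $f(\emptyset)=0$, given by a value oracle, and a matroid $\cM$ on $V$ of rank $k\ge1$, given by an independence oracle.\\
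\textbf{Goal:} Minimize $\sum_{i=1}^k f(V_i)$ over the partitions $\{V_1,\dots,V_k\}$ of $V$ for which some basis of $\cM$ has exactly one element in each part.}}
\end{center}

We write $n=|V|$. Our main result classifies all minor-closed classes of matroids.

\begin{thm}\label{thm:dich}
Let $\mathfrak{M}$ be a minor-closed class of matroids, and consider \smcp{} with $\cM\in\mathfrak{M}$.
\begin{enumerate}
\item If every member of $\mathfrak{M}$ with three disjoint bases has rank at most $\tau$, then there is a deterministic polynomial-time $(288+\tau)$-approximation.
\item If there is no such $\tau$, then the optimal ratio on at most $n$ elements is $\Theta(\sqrt{n/\log n})$. It is attained by a randomized polynomial-time algorithm, and no randomized algorithm with polynomially many value queries has ratio $o(\sqrt{n/\log n})$.
\end{enumerate}
\end{thm}

The threshold is already visible for partition matroids.

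\begin{cor}\label{cor:cand}
Suppose that one terminal must be chosen from each of $k$ disjoint candidate sets. If each set has at most two elements, then \smcp{} has a polynomial-time $288$-approximation. If each set has three elements, then every algorithm with polynomially many value queries has ratio $\Omega(\sqrt{k/\log k})$, even when $n=3k$.
\end{cor}

Theorem~\ref{thm:dich} follows from bounds that hold for each individual matroid. For integers $1\le m\le k$ and $q\ge1$, an \emph{$(m,q)$-switch} of $\cM$ is a collection of pairwise disjoint sets
\[K_1,\dots,K_{k-m},\ I_1,\dots,I_q\subseteq V,\qquad |I_1|=\dots=|I_q|=m,\]
such that each $I_j$ can be extended to a basis by adding one element from every $K_i$. The added elements may depend on $j$. We call the sets $K_i$ \emph{blocks}. Informally, once the blocks have been separated, there are $q$ disjoint ways to supply the $m$ missing terminals.

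Let $\mu_q(\cM)$ be the largest $m$ for which an $(m,q)$-switch exists, or $0$ if there is none. The \emph{flexibility} of $\cM$ is
\[\varphi(\cM)=\max\{s\ge1:\mu_s(\cM)\ge s\}.\]
A switch has at least $k-m+qm$ elements, so $1\le\varphi(\cM)\le\min\{k,\,1+\sqrt{n-k}\}$. Fixed terminals have flexibility $1$, and uniform matroids attain the upper bound up to a constant factor.

\begin{thm}\label{thm:upper}
For every positive integer $q$, there is a deterministic polynomial-time $(96q+\mu_q(\cM))$-approximation for \smcp. Trying all $q\le k+1$ gives a $97(\varphi(\cM)+1)$-approximation.
\end{thm}

\begin{thm}\label{thm:lower}
Fix a matroid $\cM$. Suppose that a randomized algorithm, which may depend on $\cM$, makes at most $Q\ge2$ value queries and returns an $\alpha$-approximation with probability at least $2/3$ for every $f$. Then $\alpha=\Omega(\min\{q,\ \mu_q(\cM)/\log Q\})$ for every $q$, with an absolute implied constant. In particular, $\alpha=\Omega(\varphi(\cM)/\log Q)$.
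\end{thm}

Hence one algorithm is within $O(\log n)$ of optimal for every matroid. It does not need to compute $\varphi$. In terms of $n$ alone, random sampling removes the remaining gap.

\begin{thm}\label{thm:sqrt}
There is a randomized polynomial-time algorithm that returns an $O(\sqrt{n/\log n})$-approximation for \smcp{} with high probability.
\end{thm}

Table~\ref{tab} collects the bounds. We have not optimized the constants, and we do not improve the ratios of~\cite{BCKS} for symmetric or monotone functions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Matroid & Previous ratio & New ratio & Oracle lower bound\\\hline
Disjoint pairs & $k-1$ & $O(1)$ & --\\\hline
Disjoint triples, $n=3k$ & $k-1$ & $O(\sqrt{k/\log k})$ & $\Omega(\sqrt{k/\log k})$\\\hline
Any given $\cM$ & $k-1$ & $O(\varphi(\cM))$ & $\Omega(\varphi(\cM)/\log n)$\\\hline
Worst case in $n$ & $k-1$ & $O(\sqrt{n/\log n})$ & $\Omega(\sqrt{n/\log n})$\\\hline
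\end{tabular}
\caption{\smcp{} for general non-negative submodular functions. The previous ratio is from~\cite{BCKS}.}\label{tab}
\end{table}

The algorithm of Theorem~\ref{thm:upper} rounds a linear program and then applies greedy splitting. The main step of its analysis shows that the splits can be charged to the linear program unless the matroid has a large switch.

Several ingredients come from earlier work. Our relaxation extends that of Chekuri and Ene~\cite{CE}, and Lemma~\ref{lem:balls} is a version of their bound on the unallocated set. Greedy splitting is from~\cite{ZNI,BCKS}, and our linking matroid is related to the matroids on tree edges in~\cite{BKS,BCKS}. The lower bound uses the hidden-set functions of Svitkina and Fleischer~\cite{SF}; see also~\cite{GKTW,IN} for related bounds on submodular spanning trees and covers. The idea of saving a factor $\sqrt{\log n}$ by sampling until the overlap with an optimum is unusually large is also from~\cite{SF}.

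\section{Preliminaries}

\paragraph{Notation.} For a family $\cA$ of sets, let $f(\cA)=\sum_{A\in\cA}f(A)$. The indicator vector of $S$ is $\one_S$, and $\one=\one_V$. We write $a^+=\max\{a,0\}$, and apply this operation, $\min$ and $\max$ coordinatewise to vectors. Logarithms have base $2$. The optimum value is $\OPT$. We assume that the values of $f$ are rationals of polynomial encoding length.

\paragraph{Submodular functions.} Since $f\ge0$, merging two parts of a partition never increases its cost. If $A_1,\dots,A_p$ are pairwise disjoint, then uncrossing them with a set $U$ one at a time gives
\begin{equation}\label{eq:seq}
\sum_{i=1}^p f(A_i\cap U)+f(U\cup A_1\cup\dots\cup A_p)\le\sum_{i=1}^p f(A_i)+f(U).
\end{equation}
The cost of splitting $A$ along $S$ is $c_A(S)=f(A\cap S)+f(A\setminus S)-f(A)\ge0$. For $A'\subseteq A$, put $W=(A\cap S)\cup A'$. Adding $f(A\cap S)+f(A')\ge f(A'\cap S)+f(W)$ and $f(A\setminus S)+f(W)\ge f(A'\setminus S)+f(A)$ yields
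\begin{equation}\label{eq:mono}
c_{A'}(S)\le c_A(S).
\end{equation}
For distinct $t,u\in A$, let $\kappa_A(t,u)=\min\{c_A(S):t\in S,\ u\notin S\}$. This is computable by submodular minimization.

The Lov\'asz extension is $\hat f(x)=\int_0^\infty f(\{v:x(v)>\xi\})\,d\xi$ for $x\in\mathbb{R}_+^V$. It is non-negative, positively homogeneous and subadditive. Comparing level sets gives
\begin{align}
\hat f(\min\{x,\one\})+\hat f((x-\one)^+)&=\hat f(x),\label{eq:slice}\\
\hat f(\min\{x,x'\})+\hat f(\max\{x,x'\})&\le\hat f(x)+\hat f(x').\label{eq:lattice}
\end{align}

\paragraph{Matroids.} Let $r$ be the rank function of $\cM$. We use two classical theorems; see~\cite{Sch}. By Edmonds' packing theorem, a matroid on $Z$ with rank function $r'$ has $q$ disjoint bases if and only if $|Z\setminus Z'|\ge q(r'(Z)-r'(Z'))$ for all $Z'\subseteq Z$.

Let $\cA$ be a finite family of subsets of $V$, with repetitions allowed. An \emph{independent transversal} is a system of distinct representatives that is independent in $\cM$. By Rado's theorem, the subfamilies with an independent transversal are the independent sets of a matroid on $\cA$, whose rank is
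\begin{equation}\label{eq:rado}
\nu(\cA)=\min_{X\subseteq V}\big(r(X)+|\{A\in\cA:A\not\subseteq X\}|\big).
\end{equation}
It can be computed by matroid intersection. The \emph{deficiency} of a partition $\cP$ of $V$ is $\df(\cP)=k-\nu(\cP)$. A partition of deficiency $0$ can be made feasible by merging parts, so it suffices to find one of these.

Write $\cA+Z$ for the family obtained by adding the singletons $\{z\}$, $z\in Z$. Contracting $\cA$ in the matroid on $\cA+V$ gives a matroid $\cN$ on $V$, which we call the \emph{linking matroid} of $\cA$. Its rank function is $r_\cN(Z)=\nu(\cA+Z)-\nu(\cA)$, and its rank is $k-\nu(\cA)$. Let $\cA_0\subseteq\cA$ be a maximal subfamily with an independent transversal. Then $Z$ is independent in $\cN$ exactly when $\cA_0$ has a transversal $I$, disjoint from $Z$, such that $I\cup Z$ is independent in $\cM$.

\section{Rounding Followed by Greedy Splitting}

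In this section we prove Theorem~\ref{thm:upper}. Fix $q$ and put $\theta=1/(4q)$.

\subsection{The Relaxation}

There is a variable $z_{S,t}\ge0$ for every pair $t\in S\subseteq V$. It represents using $S$ as a part with terminal $t$, and we call $t$ the \emph{label}. With $y_t=\sum_S z_{S,t}$, the program is
\begin{equation}\label{eq:lp}
\min\Big\{\sum_{S,t}z_{S,t}f(S)\ :\ \sum_{S,t}z_{S,t}\one_S=\one,\ \ y\text{ lies in the base polytope of }\cM\Big\}.
\end{equation}
Its value $\LP$ is at most $\OPT$. Among the optimal solutions, we choose one that minimizes $\sum z_{S,t}\gamma(S)$, where $\gamma(S)=|S|\,|V\setminus S|$.

Such a solution can be found in polynomial time. Take vectors $x_t\ge0$ with $x_t(v)\le x_t(t)$ for all $v$, with $\sum_tx_t=\one$, and with $(x_t(t))_{t\in V}$ in the base polytope. Use the ellipsoid method~\cite{GLS} to minimize first $\sum_t\hat f(x_t)$ and then $\sum_t\hat\gamma(x_t)$. The level sets of $x_t$, labelled $t$, give a solution $z$ with the same two values. Conversely, any $z$ gives vectors $x_t=\sum_Sz_{S,t}\one_S$ whose two values are no larger.

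Let $z_S=\sum_tz_{S,t}$ and $\cF=\{S:z_S>0\}$. Define
\[\dist(u,v)=\sum_{S:\,u\in S,\ v\notin S}z_S,\qquad D_t(\rho)=\{v:\dist(t,v)\le\rho\}.\]
Every element is covered with total weight $1$, so $\dist$ is symmetric. It also satisfies the triangle inequality.

\begin{lem}\label{lem:structure}
There are intervals $\Lambda_S$ of length $z_S$, for $S\in\cF$, with the following properties.
\begin{enumerate}
\item If $0\le\rho<y_t$, then $D_t(\rho)\in\cF$ and $\rho\in\Lambda_{D_t(\rho)}$.
\item If $0\le\rho<\min\{y_t,y_u\}$ and $u\in D_t(\rho)$, then $D_u(\rho)=D_t(\rho)$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that $z_{S,t}>0$. We claim that $S$ is comparable with every $S'\in\cF$ that contains $t$. Otherwise, let $u$ be a label of $S'$, and move a small weight from $(S,t)$ and $(S',u)$ to $(S\cap S',t)$ and $(S\cup S',u)$. This preserves feasibility and does not increase the cost. It strictly decreases the $\gamma$-value, a contradiction.

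The same comparability holds for every $S'\in\cF$ with $t\in S'\subseteq S$. Indeed, exchanging the labels of $S$ and $S'$ on a small weight gives $S'$ the label $t$, while changing neither $y$ nor the total weight of any set.

For $y_t>0$, let $\cC_t$ consist of the members of $\cF$ that contain $t$ and lie inside the largest set labelled $t$. We have shown that $\cC_t$ is a chain, and that each of its members is comparable with all members of $\cF$ containing $t$. Its total weight is at least $y_t$.

Put $b_S=1-\sum_{S'\supsetneq S}z_{S'}$ and $\Lambda_S=[b_S-z_S,b_S)$. For $S\in\cC_t$, the number $b_S$ is the weight of the members of $\cC_t$ contained in $S$. Hence the intervals of $\cC_t$ cover $[0,y_t)$. Let $S\in\cC_t$ and $\rho\in\Lambda_S$. If $v\in S$, then $\dist(t,v)\le b_S-z_S\le\rho$. If $v\notin S$, then $\dist(t,v)\ge b_S>\rho$. So $D_t(\rho)=S$, which proves the first property.

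For the second, $D_u(\rho)\in\cC_u$ is comparable with $D_t(\rho)$, and both of their intervals contain $\rho$. Distinct comparable members of $\cF$ have disjoint intervals, so the two balls are equal.
\end{proof}

Let $T=\{t:y_t>2\theta\}$. For $T'\subseteq T$, let $\cL_{T'}(\rho)$ be the set of distinct balls $D_t(\rho)$ with $t\in T'$. Let $U_{T'}(\rho)$ be the set of elements that lie in none of them.

\begin{lem}\label{lem:balls}
For every $T'\subseteq T$, we have $\int_0^\theta\big(f(\cL_{T'}(\rho))+f(U_{T'}(\rho))\big)\,d\rho\le2\,\LP$.
\end{lem}
\begin{proof}
We omit the subscript $T'$. Let $w_S$ be the measure of the set of $\rho\in[0,\theta]$ with $S\in\cL(\rho)$. Lemma~\ref{lem:structure} gives $w_S\le z_S$. Therefore $\int_0^\theta f(\cL(\rho))\,d\rho=\sum_Sw_Sf(S)\le\LP$.

Put $h_\rho=\sum_{S\in\cL(\rho)}\one_S$. By~\eqref{eq:slice} and subadditivity, $\hat f((h_\rho-\one)^+)\le f(\cL(\rho))$. Hence the vector
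\[x=\sum_S(z_S-w_S)\one_S+\int_0^\theta(h_\rho-\one)^+\,d\rho\]
satisfies $\hat f(x)\le\LP$. Since $(h_\rho-\one)^+=h_\rho-\one+\one_{U(\rho)}$, we have $x=(1-\theta)\one+\int_0^\theta\one_{U(\rho)}\,d\rho$. The sets $U(\rho)$ form a chain, so $\hat f(x)=(1-\theta)f(V)+\int_0^\theta f(U(\rho))\,d\rho$. Thus the second integral is also at most $\LP$.
\end{proof}

\subsection{The Algorithm}

By Lemma~\ref{lem:structure}, the relation $\dist(t,u)\le\theta$ is an equivalence relation on $T$. We call its classes \emph{clusters}. If $t_0\in Y\subseteq V$, then the sets containing $t_0$ have total weight $1$, and the sets labelled $t$ that miss $t_0$ have weight at most $\dist(t,t_0)$. Hence
\begin{equation}\label{eq:excess}
y(Y)\le1+\sum_{t\in Y\setminus\{t_0\}}\dist(t,t_0).
\end{equation}
For a cluster $C$, this gives $2\theta|C|<1+\theta|C|$, so $|C|<1/\theta$.

For $\rho\in[\theta/4,\theta/2]$, the sets $\bigcup_{t\in C}D_t(\rho)$ belonging to different clusters $C$ are disjoint, by the triangle inequality. Together with $U_T(\rho)$, if it is non-empty, they form a partition $\cP(\rho)$. Only polynomially many partitions arise in this way. Since $f(\cP(\rho))\le f(\cL_T(\rho))+f(U_T(\rho))$, Lemma~\ref{lem:balls} shows that the cheapest of them, $\cP_0$, satisfies
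\begin{equation}\label{eq:initial}
f(\cP_0)\le8\,\LP/\theta=32q\,\LP.
\end{equation}

\begin{algorithm}[ht]
\caption{Rounding and greedy splitting for \smcp}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $f$, $\cM$ and a positive integer $q$.
\Statex \textbf{Output:} A feasible partition.
\State Solve~\eqref{eq:lp}, compute $\cP_0$, and set $\cP\gets\cP_0$.
\While{$\df(\cP)>0$}
\State For every $A\in\cP$ and distinct $t,u\in A$, find a split of $A$ attaining $\kappa_A(t,u)$.
\State Among these splits, perform the cheapest one that decreases $\df(\cP)$.
\EndWhile
\State Merge the parts that have no representative into other parts, and return $\cP$.
\end{algorithmic}
\end{algorithm}

We call one iteration of the loop a \emph{greedy split}. It decreases the deficiency by exactly one. The next lemma is a variant of the analysis of greedy splitting in~\cite{BCKS}.

\begin{lem}\label{lem:greedy}
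For every partition $\cP$, there is a minimizer $F$ in~\eqref{eq:rado} such that every split of a part that separates two elements of $V\setminus F$ decreases the deficiency. If $\df(\cP)>0$, then a greedy split exists and costs at most $\OPT$.
\end{lem}
\begin{proof}
The expression minimized in~\eqref{eq:rado} is submodular in $X$. So the union $F$ of all minimizers is a minimizer. Splitting a part does not decrease the expression for any $X$. If both pieces meet $V\setminus F$, then the expression increases for every $X\subseteq F$, and in particular for every minimizer. Hence $\nu$ increases.

Suppose that $\df(\cP)>0$. Then fewer than $k-r(F)$ parts meet $V\setminus F$. The basis separated by an optimal partition has at least $k-r(F)$ elements outside $F$, so two of these lie in one part $A$. They are separated by a part $V^*$ of the optimum. By~\eqref{eq:mono}, $c_A(V^*)\le f(V^*)+f(V\setminus V^*)\le\OPT$.
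\end{proof}

\subsection{The Cost of the Splits}

For $t\in T$, let $A(t)$ be the part of $\cP_0$ containing $t$. It meets $T$ exactly in the cluster of $t$. For $\lambda\ge0$, let $\Delta_t(\lambda)$ be the largest value of $\dist(t,u)$ over the elements $u\ne t$ of this cluster with $\kappa_{A(t)}(t,u)>\lambda$. Put $\Delta_t(\lambda)=0$ if there is no such $u$.

\begin{lem}\label{lem:charge}
$\sum_{t\in T}\int_0^\infty\Delta_t(\lambda)\,d\lambda\le8\,\LP/\theta$.
\end{lem}
\begin{proof}
If $\rho<\Delta_t(\lambda)$, then $D_t(\rho)$ separates $t$ from the element $u$ attaining the maximum, so $c_{A(t)}(D_t(\rho))>\lambda$. Since $\Delta_t(\lambda)\le\theta$, the radii $\rho<\theta/4$ with this property have measure at least $\Delta_t(\lambda)/4$. Integrating over $\lambda$ gives
\[\int_0^\infty\Delta_t(\lambda)\,d\lambda\le4\int_0^{\theta/4}c_{A(t)}(D_t(\rho))\,d\rho.\]
Partition $T$ into at most $1/\theta$ sets, each meeting every cluster at most once. Let $T'$ be one of them and let $\rho<\theta/4$. The parts $A(t)$, $t\in T'$, are disjoint and $D_t(\rho)\subseteq A(t)$. Therefore $A(t)\setminus D_t(\rho)=A(t)\cap U_{T'}(\rho)$. By~\eqref{eq:seq},
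\[\sum_{t\in T'}c_{A(t)}(D_t(\rho))\le f(\cL_{T'}(\rho))+f(U_{T'}(\rho)).\]
Apply Lemma~\ref{lem:balls} and sum over the sets $T'$.
\end{proof}

The following lemma is where switches enter. It says that missing rank is accounted for either by groups of $T$ with $y$-value above $1$, or by a switch.

\begin{lem}\label{lem:switch}
Let $F\subseteq V$, let $Y_1,\dots,Y_a$ be a partition of $T\setminus F$, and let $\eta=\sum_i(y(Y_i)-1)^+$. Then
\[k-r(F)-a\le\mu_q(\cM)+2\eta.\]
\end{lem}
\begin{proof}
Let $\cA$ consist of $Y_1,\dots,Y_a$ and the singletons of a basis of $F$. Its linking matroid $\cN$ has rank $d\ge k-r(F)-a$. Put $E=V\setminus(T\cup F)$, so that $y_v\le2\theta$ for $v\in E$. We claim that
\begin{equation}\label{eq:frac}
d-r_\cN(Z)\le\eta+y(E\setminus Z)\qquad\text{for all }Z\subseteq E.
\end{equation}
Take a minimizer $X$ in~\eqref{eq:rado} for $\cA+Z$. Adding to $X$ the element of a singleton member does not increase the expression, and neither does adding an element spanned by $X$. So we may assume that $Z\cup F\subseteq X$. Let $a'$ be the number of sets $Y_i\not\subseteq X$. Then $d-r_\cN(Z)=k-r(X)-a'$. As $y$ is in the base polytope,
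\[k-r(X)\le y(V\setminus X)\le a'+\eta+y(E\setminus Z),\]
which proves~\eqref{eq:frac}.

Choose $Z\subseteq E$ maximizing $d-r_\cN(Z)-2y(E\setminus Z)$. Put $m=r_\cN(Z)$. The maximum is non-negative, as the choice $Z=E$ shows. So~\eqref{eq:frac} gives $d-m\le\eta+(d-m)/2$, that is, $d\le m+2\eta$. It remains to show that $m\le\mu_q(\cM)$, and we may assume that $m\ge1$.

For $Z'\subseteq Z$, the choice of $Z$ gives
\[r_\cN(Z)-r_\cN(Z')\le2y(Z\setminus Z')\le|Z\setminus Z'|/q.\]
By Edmonds' theorem, $\cN|Z$ has disjoint bases $I_1,\dots,I_q$. Let $J$ be a basis of $\cN/Z$, and let $\cA_0\subseteq\cA$ be a maximal subfamily with an independent transversal. Each $I_j\cup J$ is a basis of $\cN$. It therefore extends to a basis of $\cM$ by a transversal of $\cA_0$ disjoint from $I_j\cup J$.

Take as blocks the sets $A\setminus J$ for $A\in\cA_0$ and the singletons of $J$. There are $(k-d)+(d-m)=k-m$ blocks. They are pairwise disjoint and avoid $Z$. Together with $I_1,\dots,I_q$, they form an $(m,q)$-switch.
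\end{proof}

\begin{lem}\label{lem:cost}
The greedy splits that Algorithm~\ref{alg:main} performs while $\df(\cP)>\mu_q(\cM)$ have total cost at most $64q\,\LP$.
\end{lem}
\begin{proof}
Fix $\lambda\ge0$, and let $\cP$ be the partition just before the first split of cost greater than $\lambda$, if there is such a split. Take $F$ from Lemma~\ref{lem:greedy}. Let $Y_1,\dots,Y_a$ be the non-empty sets of the form $(A\cap T)\setminus F$ with $A\in\cP$. Since $F$ is a minimizer, $\df(\cP)\le k-r(F)-a$.

As $\cP$ refines $\cP_0$, each $Y_i$ lies in one cluster. Let $t,u\in Y_i$ be distinct, and let $A\in\cP$ contain them. Every split of $A$ separating $t$ and $u$ decreases the deficiency. The greedy choice and~\eqref{eq:mono} thus give $\kappa_{A(t)}(t,u)\ge\kappa_A(t,u)>\lambda$. By~\eqref{eq:excess}, $y(Y_i)-1\le\sum_{t\in Y_i}\Delta_t(\lambda)$. Lemma~\ref{lem:switch} now yields
\[\df(\cP)-\mu_q(\cM)\le2\sum_{t\in T}\Delta_t(\lambda).\]
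So at most $2\sum_t\Delta_t(\lambda)$ of the splits in the statement cost more than $\lambda$. Integrating over $\lambda$ and using Lemma~\ref{lem:charge} bounds their total cost by $16\,\LP/\theta=64q\,\LP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:initial} and Lemma~\ref{lem:cost}, the algorithm reaches deficiency at most $\mu_q(\cM)$ at cost at most $96q\,\OPT$. Each remaining split costs at most $\OPT$ by Lemma~\ref{lem:greedy}. For $q=\varphi(\cM)+1\le k+1$ we have $\mu_q(\cM)<q$, which gives the second claim.
\end{proof}

\section{Lower Bounds and Three Disjoint Bases}

\subsection{Hard Instances from Switches}

We use the following result of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. For every point $x$ in the base polytope of a matroid, there is a random basis $R$ such that $\Pr[X\subseteq R]\le\prod_{v\in X}x(v)$ for all sets $X$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
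Let $m=\mu_q(\cM)$. We may assume that $m,q\ge2$. Take an $(m,q)$-switch and an element $v_0\in I_q$. Let $E$ be the set of elements other than $v_0$ that lie in no block. For a monotone submodular function $g$ on $E$ with $g(\emptyset)=0$, define
\[f_g(S)=m\cdot|\{i:\emptyset\ne S\cap K_i\ne K_i\}|+\begin{cases}g(E\setminus S)&\text{if }v_0\in S,\\0&\text{otherwise.}\end{cases}\]
The first term is a hypergraph cut function. The second is submodular as well. For two sets containing $v_0$ this follows from the submodularity of $g$, and when only one of them contains $v_0$ it follows from monotonicity.

The sets $I_1,\dots,I_{q-1}$ are bases of the linking matroid of the blocks. Applying~\cite{CVZ} to their average gives a random basis $R\subseteq E$ of that matroid with $\Pr[X\subseteq R]\le(q-1)^{-|X|}$ for all $X$. Put $\beta=\lceil\max\{2em/(q-1),\ \log(2Q+2)\}\rceil$ and, as in~\cite{SF},
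\[g_0(X)=\min\{|X|,m\},\qquad g_R(X)=\min\{|X|,\ m,\ |X\setminus R|+\beta\}.\]
Both are matroid rank functions.

Every feasible partition costs at least $m-1$ under $f_{g_0}$. This is clear if it splits a block. Otherwise, at most $k-m$ parts meet the blocks and one part contains $v_0$. So at least $m-1$ elements of $E$ lie outside the part of $v_0$.

Under $f_{g_R}$, the optimum is at most $\beta$. Indeed, take as parts the blocks, the singletons of $R$, and the set of all other elements. This partition has deficiency $0$ and costs $g_R(R)\le\beta$.

Fix $X\subseteq E$ and a subset $X'\subseteq X$ of size $\min\{|X|,m\}$. If $g_R(X)\ne g_0(X)$, then $|X'\setminus R|+\beta<|X'|$, so $|X'\cap R|>\beta$. This has probability at most
\[\binom{m}{\beta}(q-1)^{-\beta}\le\Big(\frac{em}{\beta(q-1)}\Big)^\beta\le2^{-\beta}.\]
Run the algorithm on $f_{g_0}$, and count the output part containing $v_0$ as one more query. With probability at least $1-(Q+1)2^{-\beta}\ge1/2$, all the answers agree with $f_{g_R}$. Hence, for some $R$, the algorithm run on $f_{g_R}$ fails with probability at least $1/2$ to return a feasible partition of cost below $m-1$. It follows that $\alpha\ge(m-1)/\beta=\Omega(\min\{q,m/\log Q\})$. The last claim is the case $q=\varphi(\cM)$.
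\end{proof}

\begin{remark}
Some gap between $\varphi(\cM)$ and the optimal ratio is unavoidable. Take $s$ disjoint candidate sets of size $s$, and add loops until $n=s^s$. Then $\varphi=s=\Theta(\log n/\log\log n)$. Trying all $n$ bases with the algorithm of~\cite{CE} gives a $2$-approximation in polynomial time.
\end{remark}

\subsection{Switches and Minors}

A switch need not come from a minor, because the representatives of its blocks can vary. Nevertheless, large switches exist exactly when there are minors of large rank with three disjoint bases.

\begin{lem}\label{lem:minor}
If $\cM$ has an $(m,3)$-switch, then it has a minor of rank at least $m$ with three disjoint bases.
\end{lem}
\begin{proof}
Extend $I_1,I_2,I_3$ to bases $B_1,B_2,B_3$ using transversals of the blocks. Let $D$ be the set of elements that lie in at least two of these bases. Each block contains at most one element of $D$, and the sets $I_j$ contain none. So $\cM/D$ has rank at least $k-|D|\ge m$. The sets $B_j\setminus D$ are disjoint and spanning in $\cM/D$.
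\end{proof}

\begin{lem}\label{lem:three}
If $\cM$ has rank $k$ and three disjoint bases, then it has an $(m,q)$-switch for all positive integers $m,q$ with $2qm\le k$.
\end{lem}
\begin{proof}
Let $B_1,B_2,B_3$ be disjoint bases. We construct independent sets $W_1,\dots,W_q$ of size $k-m$, starting with any $W_1\subseteq B_1$ of that size. At the start of step $j$, each of $B_2$ and $B_3$ has $k-(j-1)m$ \emph{unused} elements, none of which lies in $W_1\cup\dots\cup W_j$. We maintain that, for $i=2,3$, the set $W_j$ together with the unused elements of $B_i$ spans $\cM$. This holds for $j=1$.

In step $j$, choose unused sets $I_j\subseteq B_2$ and $I_j'\subseteq B_3$ that each extend $W_j$ to a basis, and mark them as used. Suppose that $j<q$. For $i=2,3$, the unused elements of $B_i$ extend to a basis by adding $jm$ elements of the basis $W_j\cup I'_j$. Since $|W_j|-2jm\ge m$, there is a set $O_j\subseteq W_j$ of size $m$ avoiding all these added elements. Then $W_{j+1}=(W_j\setminus O_j)\cup I_j'$ preserves the invariant.

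To define the blocks, start from the singletons of $W_1$. For $j=1,\dots,q-1$, match $I'_j$ with $O_j$ arbitrarily, and put each element of $I'_j$ into the block of its partner. Every $W_j$ is a transversal of the resulting $k-m$ disjoint blocks. The blocks lie in $B_1\cup B_3$, while $I_1,\dots,I_q$ are disjoint subsets of $B_2$. So they form a switch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} and Corollary~\ref{cor:cand}]
In the first case of the theorem, Lemma~\ref{lem:minor} gives $\mu_3(\cM)\le\tau$. Apply Theorem~\ref{thm:upper} with $q=3$.

In the second case, the upper bound is Theorem~\ref{thm:sqrt}, which is proved in the next section. Contracting a non-loop of a matroid with three disjoint bases leaves three disjoint spanning sets. Hence, for every $k$, the class contains a matroid of rank $k$ on $n=3k$ elements with three disjoint bases. Apply Lemma~\ref{lem:three} with $q=\lfloor\frac12\sqrt{k/\log k}\rfloor$ and $m=\lfloor\sqrt{k\log k}\rfloor$. For $Q=n^{O(1)}$, Theorem~\ref{thm:lower} gives the ratio $\Omega(\sqrt{n/\log n})$.

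For the corollary, partition matroids whose classes have capacity one and size at most two, with any number of loops, form a minor-closed class with $\tau=0$. The partition matroid of $k$ disjoint triples has three disjoint bases, so the preceding lower bound applies to it.
\end{proof}

\section{Sampling}

It remains to prove Theorem~\ref{thm:sqrt}. Greedy splitting may pay $\OPT$ for each unit of deficiency. We reduce this price by separating several new terminals at once.

\subsection{Isolating Many Elements}

Let $Z\ne\emptyset$ and $R$ be disjoint subsets of $V$. An \emph{isolation} for $(Z,R)$ consists of a non-empty set $J\subseteq Z$ and pairwise disjoint sets $X_b$, $b\in J$, with $X_b\cap(Z\cup R)=\{b\}$. Its \emph{price} is
\[\frac1{|J|}\Big(\sum_{b\in J}f(X_b)+f\Big(V\setminus\bigcup_{b\in J}X_b\Big)\Big).\]

\begin{lem}\label{lem:isolate}
An isolation whose price is at most $4$ times the minimum can be found in polynomial time.
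\end{lem}
\begin{proof}
By trying all values, assume that we know the size $j$ of $J$ in a cheapest isolation. Consider non-negative vectors $x_0$ and $x_b$, $b\in Z$, subject to
\[x_0+\sum_bx_b=\one,\qquad\sum_bx_b(b)\ge j,\qquad x_b(v)=0\ \text{ for }v\in(Z\cup R)\setminus\{b\}.\]
Minimize $\Phi=\hat f(x_0)+\sum_b\hat f(x_b)$. Then $\Phi/j$ is at most the minimum price. Put $s=\sum_bx_b$, and fix an order on $Z$. Define
\[p_b=\min\Big\{\one,\ x_0+2\sum_{b'<b}x_{b'}\Big\},\qquad a_b=(p_b+2x_b-\one)^+.\]
The first $p_b$ is $x_0$, and $\min\{\one,p_b+2x_b\}$ is the next vector in this sequence. After the last element of $Z$, it equals $\one$. Telescoping, and using~\eqref{eq:slice} with subadditivity, gives
\[\sum_ba_b=s,\qquad\sum_b\hat f(a_b)\le\hat f(x_0)+2\sum_b\hat f(x_b).\]
Define $a'_b$ in the same way for the reverse order. Let $g_b=\min\{a_b,a'_b\}$ and $h_b=\max\{a_b,a'_b\}$.

If $g_b(v)>0$, then both $\sum_{b'\le b}x_{b'}(v)$ and $\sum_{b'\ge b}x_{b'}(v)$ exceed $s(v)/2$. For each $v$, this holds for at most one $b$. So the vectors $g_b$ have disjoint supports. Moreover, $g_b\le2x_b$ and $g_b(b)=x_b(b)$.

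Let $g=\sum_bg_b\le\one$. Since $2x_0+\sum_bh_b=\one+(\one-g)$, equation~\eqref{eq:slice} gives $\hat f(\one-g)\le2\hat f(x_0)+\sum_b\hat f(h_b)$. With~\eqref{eq:lattice}, we obtain
\[\sum_b\hat f(g_b)+\hat f(\one-g)\le2\hat f(x_0)+\sum_b\big(\hat f(a_b)+\hat f(a'_b)\big)\le4\Phi.\]
For a uniform $\xi\in(0,1)$, take $X_b=\{v:g_b(v)>\xi\}$ and $J=\{b:x_b(b)>\xi\}$. Merge the sets $X_b$ with $b\notin J$ into the uncovered set. The expected total cost is at most $4\Phi$, and $\mathbb{E}|J|\ge j$. So some threshold gives an isolation of price at most $4\Phi/j$. Only polynomially many thresholds need to be tried.
\end{proof}

\subsection{Improving a Partition}

Let $\cP$ be a partition of deficiency $d$. After merging parts, we may assume that it has an independent transversal $I$. Let $t(v)$ be the element of $I$ in the part containing $v$. Let $\cN$ be the linking matroid of $\cP$, which has rank $d$.

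\begin{lem}\label{lem:combine}
Let $Z\subseteq V\setminus I$ be independent in $\cN$. Given an isolation $(J,(X_b))$ for $(Z,t(Z))$ of price $p$, one can find in polynomial time a partition $\cP'$ with
\[\df(\cP')\le d-|J|/8\qquad\text{and}\qquad f(\cP')\le f(\cP)+p|J|.\]
\end{lem}
\begin{proof}
Choose a transversal $I'$ of $\cP$, disjoint from $J$, such that $I'\cup J$ is independent in $\cM$. Write $t_A$ and $t'_A$ for the elements of $I$ and $I'$ in a part $A$.

Declare each part that meets $J$ \emph{active}, independently with probability $1/2$. Let $J'$ consist of those $b\in J$ in active parts for which $X_b$ contains no $t'_A$ with $A$ active and $b\notin A$. Each part $A$ meeting $J$ removes at most one element $b$ in this way, and does so with probability at most $1/4$. Hence $\mathbb{E}|J'|\ge|J|/4$. By the method of conditional expectations, we may assume that $|J'|\ge|J|/4$.

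Let $A_1,\dots,A_h$ be the active parts, and let $U_0=V\setminus\bigcup_{b\in J'}X_b$. For $i=1,\dots,h$ and $b\in J'\cap A_i$, put
\[C_b=X_b\cap A_i,\qquad W_i=A_i\cup\bigcup_{b'\in J'\cap A_i}X_{b'},\qquad H_i=W_i\cap U_{i-1},\qquad U_i=W_i\cup U_{i-1}.\]
By~\eqref{eq:seq} and submodularity,
\[\sum_{b\in J'\cap A_i}f(C_b)+f(H_i)+f(U_i)\le f(A_i)+\sum_{b\in J'\cap A_i}f(X_b)+f(U_{i-1}).\]
The same relation holds with equality for the indicator vectors. Sum it over $i$ and note that $U_h=V$. The indicator identity shows that the sets $C_b$ and $H_i$ partition $A_1\cup\dots\cup A_h$. Let $\cP'$ be obtained by replacing the active parts with these sets. The inequality gives
\[f(\cP')-f(\cP)\le\sum_{b\in J'}f(X_b)+f(U_0)\le p|J|.\]

We have $b\in C_b$, and $t_{A_i}\in H_i$ because $t_{A_i}\in U_0$. By the choice of $J'$, the element $t'_{A_i}$ lies in $H_i$ or in some $C_b$ with $b\in A_i$. Thus each part of $\cP'$ contains at most one element of $I\cup J'$ and at most one element of $I'$.

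Consequently, $x=(\one_I+\one_{I'\cup J'})/2$ has sum at most $1$ on each part of $\cP'$. It also satisfies $x(X)\le r(X)$ for all $X$. By~\eqref{eq:rado}, $\nu(\cP')\ge x(V)=|I|+|J'|/2\ge k-d+|J|/8$.
\end{proof}

Put $L=\log n$ and $\sigma=\sqrt{nL}$. For $1\le d\le\sigma$, let $i(d)=1+\lfloor\log(\sigma/d)\rfloor$. A \emph{trial} draws $\ell=\lfloor d/8\rfloor$ elements of $V$ independently and uniformly. Let $Z$ consist of the draws that are outside $I$ and are not spanned in $\cN$ by the other draws. Then $Z$ is independent in $\cN$. If it is non-empty, the trial applies Lemma~\ref{lem:isolate} to $(Z,t(Z))$, followed by Lemma~\ref{lem:combine}.

\begin{lem}\label{lem:trial}
Let $n$ be sufficiently large and $\sigma/L<d\le\sigma$. With probability at least $n^{-18}/2$, a trial decreases the deficiency at a cost of at most $128\,i(d)\,\OPT/L$ per unit of decrease.
\end{lem}
\begin{proof}
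Let $B^*$ be the basis separated by an optimal partition, and let $V_b$ be the optimal part containing $b\in B^*$. Each part of $\cP$ contains at most one $b\in B^*$ with $t(b)\in V_b$. These elements can therefore represent distinct parts of $\cP$, so the other elements of $B^*$ span $\cN$. Hence $\cN$ has a basis $G\subseteq B^*$ with $t(b)\notin V_b$ for all $b\in G$. In particular, $G\cap I=\emptyset$.

Write $i=i(d)$ and $\beta=\lceil L/i\rceil$. We have $i\le L$, so $i\beta\le2L$. Also $d\ge16\beta$ for large $n$. We can thus form $\beta$ disjoint groups of at least $d/(32\beta)$ draws each. Since $d^2/n>L/4^i$ and $\beta\le2L$, each group contains an element of $G$ with probability at least
\[1-\exp\Big(-\frac{d^2}{32\beta n}\Big)\ge\frac{4^{-i}}{128}\ge2^{-9i}.\]
So at least $\beta$ draws lie in $G$ with probability at least $2^{-9i\beta}\ge n^{-18}$.

Condition on the set of positions whose draws lie in $G$, and suppose that there are at least $\beta$ of them. These draws are uniform in $G$, and all draws remain independent. Call a draw $b\in G$ \emph{good} if it is not spanned in $\cN$ by the other draws, and $V_b$ contains neither $v$ nor $t(v)$ for any other draw $v$.

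Given the other draws, the first condition excludes at most $\ell$ elements of $G$, and the second at most $2\ell$. So each draw in $G$ fails to be good with probability at most $3/8$. By Markov's inequality, there are at least $\beta/4$ good draws with conditional probability at least $1/2$.

The good draws are distinct elements of $Z$. With their sets $V_b$, they form an isolation for $(Z,t(Z))$ of price at most $4\,\OPT/\beta$. Lemma~\ref{lem:isolate} then finds one of price at most $16\,\OPT/\beta$. By Lemma~\ref{lem:combine}, the cost per unit of decrease is at most $128\,\OPT/\beta\le128\,i\,\OPT/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
For bounded $n$, use Theorem~\ref{thm:upper}. Otherwise, let $q=\lceil\sigma/L\rceil$, so that $\mu_q(\cM)\le n/q\le\sigma$. Run Algorithm~\ref{alg:main} until the deficiency is at most $\sigma$. By~\eqref{eq:initial} and Lemma~\ref{lem:cost}, the current partition costs at most $96q\,\OPT$.

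While the deficiency $d$ exceeds $\sigma/L$, compute one greedy split and $n^{19}$ independent trials. Among the outcomes that decrease the deficiency, keep the one with the smallest cost per unit of decrease. There are at most $n$ rounds. So with probability at least $1-ne^{-n/2}$, every round achieves the bound of Lemma~\ref{lem:trial}. Since $i(d)$ does not decrease as $d$ decreases, these rounds add at most
\[\frac{128\,\OPT}{L}\sum_{1\le d\le\sigma}i(d)\le\frac{128\,\OPT}{L}\sum_{j\ge0}\frac{\sigma}{2^j}=\frac{256\,\sigma}{L}\,\OPT.\]
Finish with at most $\sigma/L$ greedy splits, each of cost at most $\OPT$ by Lemma~\ref{lem:greedy}. The total is $O(\sigma/L)\,\OPT=O(\sqrt{n/\log n})\,\OPT$.
\end{proof}

\end{document}
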